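# A Short Proof, with Two Corrections, of the Facet Conditions for Skip Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Sastry (1995) introduced skip inequalities for single item discrete lot sizing with setup and changeover costs. They stated that, under one side condition, five further conditions decide whether such an inequality defines a facet. We give a short, self-contained proof, under a weaker side condition, based on a rule that completes partial schedules to tight feasible ones. With two points of wording clarified, their statement holds for all inequalities that end before the last demand. For those that reach the last demand it fails in both directions, and we prove a corrected statement.

---

A machine that is shared among products costs money both when it is switched to a product and while it stays set up for that product. The natural integer program for scheduling it has a weak linear relaxation, so cutting plane methods need strong inequalities for the single item problem.

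Magnanti and Vachani (1990) obtained such inequalities by substituting setup and changeover variables for production variables in the last demand interval of a demand constraint. Van Hoesel and Kolen (1993) found inequalities with 0-1 coefficients for the model without setup costs. The skip inequalities of Magnanti and Sastry (1995) allow substitutions anywhere, omitted periods, and larger coefficients. The main theorem of that paper, its Proposition 2, says that a skip inequality satisfying their Condition 6 is a facet exactly when it satisfies their Conditions 1 through 5. They argue necessity in an appendix. They only outline sufficiency, omitting the construction of the required schedules because of its length and intricacy.

We follow their general plan, which is to determine the coefficients of an arbitrary equation that holds on the face. Our validity count and several of our necessity arguments also adapt theirs. Two devices shorten the work. First, a one-line recursion generates all the coefficients. Second, a partial schedule that contributes one unit per production, and does not produce too late, extends to a point of the face when we fill in the earliest unused periods. We therefore never have to design more than two production runs at a time. The sets of periods behind this rule are the independent sets of the familiar nested matroid of unit jobs with deadlines (see Lawler 1976, and Menezes and Plaxton 2026 for a recent use), but we need no matroid theory and no other outside result.

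The theorem cannot be proved exactly as printed, because it has counterexamples among the inequalities that reach the last demand. Section 3 gives them, together with the repairs. All our references to the theorem concern the 1995 working paper. We have not seen the text of its journal version (Magnanti and Sastry 2002) or of the related thesis (Sastry 1990).

## 1. Problem Formulation

Write $[i,t]=\{i,\dots,t\}$. Unit demands occur in periods $2\le t_1<\dots<t_n=T$, and $d(i,t)$ is the demand in $[i,t]$. Let $X$ be the set of 0-1 vectors $x=(w,y,z)$ of production, setup and changeover variables that satisfy

$$\sum_{i\le t_j}w_i\ge j\qquad(1\le j\le n),\tag{1}$$

$$\sum_{i\le T}w_i=n,\tag{2}$$

$$w_i\le y_i\le y_{i-1}+z_i\qquad(1\le i\le T),\tag{3}$$

where $y_0=0$. A **pattern** is a set of production periods that satisfies (1) and (2). Appendix 1 proves the following routine facts.

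**Lemma 1.** The polytope $\operatorname{conv}X$ has dimension $3T-1$. Each inequality $y_i\ge w_i$ defines a facet. So does (1), if $j<n$ and $t_{j+1}\ge t_j+2$.

## 2. Valid Inequalities

### 2.1 Skip Inequalities

Fix $q\le n$ and put $\ell=t_q$. Partition $[1,\ell]$ into sets $W,Y,Z,YZ,WZ$ and a set $S$ of **skipped** periods. Let $n_s(i,t)=|S\cap[i,t]|$, $b_j=n_s(1,t_j)$ and $M=q-|S|$, and put

$$A=W\cup WZ,\qquad B=Y\cup YZ,\qquad U=B\cup Z,\qquad E=A\cup U.$$

A skip inequality has the form

$$f(x):=\sum_{i\in A}w_i+\sum_{i\in B}y_i+\sum_i c_iz_i\ \ge\ M,\tag{SI}$$

where $c_i$ is a positive integer on $Z\cup YZ\cup WZ$ and is zero elsewhere. The **contribution** of a set of periods is the sum of their terms in $f$. Define

$$m(j)=\max_{0\le k\le j}\{d(1,k)-n_s(1,k)\},$$

$$D(i)=M-m(i-1)=\min_{1\le h\le i}\{d(h,\ell)-n_s(h,\ell)\}\qquad(1\le i\le\ell+1).\tag{4}$$

We keep the standing assumptions of Magnanti and Sastry that $m(\ell)=M$ and that $D(i)\ge1$ for $i\le\ell$. Thus $D(1)=M$ and $D(\ell+1)=0$.

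The coefficients come from the **windows** $K_i$. Start with $K_{\ell+1}=\emptyset$ and work backwards:

> To obtain $K_i$ from $K_{i+1}$, insert $i$ if $i\in U$, and discard any periods beyond the first $D(i)$.

If this step discards $u$, we say that $i$ **expels** $u$. Throughout, skip inequalities are required to satisfy the following condition.

**Compensation Condition.** $c_i=|K_i\cap Z|$ for every $i\le\ell$.

Unrolling the recursion shows that $K_i$ consists of the first

$$N(i)=\min_{i\le j\le\ell+1}\{|U\cap[i,j-1]|+D(j)\}\tag{5}$$

periods of $U\cap[i,\ell]$. This number is the $N(i,t_q)$ of Magnanti and Sastry, and their look ahead period $i^*$ is $\max K_i$ when $K_i\ne\emptyset$. So our compensation condition is the same as theirs.

**Example.** Take demands in periods $2,5,7,8$, with $q=4$, $S=\{1\}$, $B=\{2,3,4,6\}$, $Z=\{5,7\}$ and $A=\{8\}$. The windows $K_7,\dots,K_2$ are $\{7\}$, $\{6,7\}$, $\{5,6,7\}$, $\{4,5,6\}$, $\{3,4,5\}$, $\{2,3,4\}$. They give an inequality that Magnanti and Sastry present as a facet:

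$$y_2+(y_3+z_3)+(y_4+z_4)+2z_5+(y_6+z_6)+z_7+w_8\ge3.$$

### 2.2 Admissible Sets

Call $Q\subseteq E$ **admissible** if $|Q\cap[j,\ell]|\le D(j)$ for all $j$. Deleting an element, or replacing it by an earlier unused period of $E$, preserves admissibility. Let $e_1<e_2<\cdots$ list $E$. For $1\le h\le M$, let $\tau_h$ be the first period in which $m$ equals $h$. Appendix 1 checks the following properties.

**P1.** For $i\le j$, $0\le D(i)-D(j)\le|E\cap[i,j-1]|$. Also $D(\tau_h)=M-h+1$ and $e_{h+1}\le\tau_h$.

**P2.** If $D(i)=d(i,\ell)$, then $S\cap[i,\ell]=\emptyset$ and $D(j)=d(j,\ell)$ for all $j\ge i$.

**P3.** A set $P$ of $M$ periods of $E$ is admissible if and only if $|P\cap[1,j]|\ge m(j)$ for all $j$, that is, its $h$th element is at most $\tau_h$ for all $h$. In that case $P\cup S\cup\{t_{q+1},\dots,t_n\}$ is a pattern. Conversely, every pattern contains at least $M$ periods of $E$, and the first $M$ form an admissible set.

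**P4.** If $Q\subseteq[i,\ell]$ is admissible and $|Q|<D(i)$, then $E\cap[i,\ell]$ has a period outside $Q$. Adding the earliest one keeps $Q$ admissible.

**P5.** For $j\ge i$, $K_i\cap[j,\ell]\subseteq K_j$. The window $K_i$ is a largest admissible subset of $U\cap[i,\ell]$.

**P6.** If $i\notin U$, then $K_i=K_{i+1}$. If $i\in U$, then $i\in K_i$. If $i$ expels $u$, then $K_i=U\cap[i,u-1]$ and $K_{i+1}=U\cap[i+1,u]$, and both have $D(i)$ elements.

**Proposition 1.** Let $x\in X$, let $[p,r]\subseteq[1,\ell]$ with $p=1$ or $c_p=0$, and let $Q\subseteq[p,r]$ be an admissible set of production periods of $x$. Then $[p,r]$ contributes at least $|Q|$. In particular, (SI) is valid.

**Proof.** Split the periods of $[p,r]$ with $y=1$ into maximal intervals $[i,t]$. Each has $z_i=1$ or $c_i=0$, so its $y$ and $z$ terms add up to at least $|K_i\cap Z|+|B\cap[i,t]|$. If $U\cap[i,t]\subseteq K_i$, this sum is at least $|U\cap[i,t]|$. Otherwise $K_i\subseteq[i,t]$, and the sum is at least $|K_i|$. In both cases it is at least $|Q\cap U\cap[i,t]|$, by P5. The $w$ terms account for $Q\cap A$. Validity follows from P3. ∎

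## 3. Facets

### 3.1 The Conditions

A **yz structure** is an interval $[i,k]$ with $i\in Y$, $[i+1,k]\subseteq YZ\cup WZ\cup Z$, $k\in Z$, $c_k=1$ and $c_{k+1}=0$.

**Condition 1.** Every period of $E\setminus W$ lies in a yz structure (so $e_1\in W\cup Y$ and $\ell\notin Y$). If $i\in B$ and $|K_i\cap B|=D(i)$, then the first period after $i^*$ that is outside $WZ$ belongs to $Z$.

**Condition 2.** If $1\le j\le q$, $b_j>0$ and $m(t_j)=j-b_j$, then $Y$ meets $[1,t_j]$.

**Condition 3.** If $q=n$, then $Y\ne\emptyset$, and $D(p)<d(p,T)$ for every $p\in Y$ except the first.

**Condition 4.** If $q<n$ and $t_{q+1}=\ell+1$, then $Y$ meets $[1,\ell-1]$.

**Condition 5.** Every $i\in WZ\cup YZ$ has $c_i<D(i)$. If $D(i)=1$, then $i\notin WZ\cup YZ$ and $c_i\le1$. Finally, $\ell\in W\cup Z$.

**Condition 6.** If $M\ge2$ and $[e_1,k]$ is a yz structure, then $|U\cap[i,k]|<D(i)$ whenever $\tau_1\le i\le k$.

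The numbering is that of Magnanti and Sastry. Their Condition 2 also requires $n_s(t_j+1,\ell)<q-j$ for $0\le j<q$, where $t_0=0$. By (4), this is already contained in the assumption $D(\ell)\ge1$. Their Condition 6 implies ours, since when $k\ge\tau_1$ it imposes the same bound from period $\min\{\tau_1,e_1^*+1\}$ onward.

Our Condition 1 settles two points of wording. First, we let structures be adjacent or start in period 1. The printed definition lets a period of $Y$ follow a structure, yet asks that a period of $W\cup S$ precede one. Second, we look strictly after $i^*$. The printed "$k'\ge i^*$" would always select $i^*\in B$ and so exclude every yz structure, including the one in the example above.

There are also two real corrections, both for $q=n$.

**Example (the printed conditions are not sufficient).** The printed Condition 3 requires at least one yz structure, and exactly one if $S=\emptyset$. Given Condition 1, ours agrees with it when $S=\emptyset$ and is stronger otherwise. To see why this is needed, take $n=q=2$, $t_1=3$, $t_2=5$ and $S=\{3\}$. The skip inequality

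$$y_1+z_2+y_4+z_5\ge1$$

satisfies all six printed conditions, worded as above. It is the sum of $y_1+z_2+w_4+w_5\ge1$ and $y_4+z_5\ge w_4+w_5$. The first is valid because some production occurs outside period 3, and the second because $w_4+w_5\le1$. So $y_4+z_5=w_4+w_5$ is a third independent equation on the face, which therefore is not a facet.

**Example (the printed conditions are not necessary).** The skip inequality

$$y_i+\sum_{t\ne i}w_t\ge n\tag{6}$$

has no yz structure, so it violates Conditions 1 and 3 as printed. For $i\ge2$, the printed Condition 6 holds vacuously. By (2), however, (6) is just $y_i\ge w_i$, which defines a facet.

**Proposition 2.** Consider a skip inequality, as defined in Section 2.1, that is not one of the facets (6). If it defines a facet of $\operatorname{conv}X$, then it satisfies Conditions 1 through 5. If it satisfies Conditions 1 through 6, then it defines a facet.

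We prove sufficiency in this section and necessity in Appendix 2. We first reduce two of the conditions.

**Lemma 2.** Condition 1 is equivalent to

$$c_1=0,\qquad c_{i+1}>0\ \text{ for all } i\in Y.\tag{7}$$

If (7) holds, then every period of $Y$ expels a period of $Z$, and Condition 5 reduces to $c_i<D(i)$ for $i\in WZ$.

**Proof.** Condition 1 clearly implies (7). Assume (7), and let $[i+1,k]$ be a maximal interval on which $c>0$. Then $i\ge1$ and $c_i=0<c_{i+1}$. So $i$ expels some $u\in Z$, and $i\in Y$ by P6. Also $c_k>0=c_{k+1}$ forces $k\in Z$ and $c_k=1$. Hence $[i,k]$ is a yz structure, and by (7) every period of $Y$ starts one.

If $i\in B$ and $|K_i\cap B|=D(i)$, then $c_i=0$ and so $i\in Y$. The period $u\in Z$ that it expels is the next period of $U$ after $i^*$. The periods in between have $u$ in their windows, so they lie in $WZ$. This proves Condition 1.

For $i\in YZ$ we have $i\in K_i\setminus Z$, so $c_i<D(i)$ holds automatically. The remaining clauses of Condition 5 follow from its first clause, because $c_i\le D(i)$, $\ell\notin Y$, and P1 gives $D(\ell)=1$ and $\ell\in E$. ∎

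### 3.2 Completing a Plan

Let $F=\{x\in X:f(x)=M\}$. A **plan** is a 0-1 vector that satisfies (3) and whose production set $Q$ lies in $E$. It need not meet demand. A plan is **exact** if $Q$ is admissible and $f=|Q|$. A **run** on $[i,t]$ is a plan with $z_i=1$, with $y=1$ on $[i,t]$, and with all other $y$ and $z$ variables zero. For a run,

$$f=|K_i\cap Z|+|B\cap[i,t]|+|Q\cap A|.\tag{8}$$

Given an exact plan, let $G(Q)$ be the first $M-|Q|$ periods of $E\setminus Q$. Note that $G(Q)\subseteq\{e_1,\dots,e_M\}$. The **completion** of the plan sets

- $w=1$ on $G(Q)\cup S\cup\{t_{q+1},\dots,t_n\}$,
- $y=1$ on $G(Q)$ and on all periods outside $E$,
- $z_i=1$ wherever $c_i=0$,

and leaves the other variables unchanged.

**Lemma 3.** Suppose $c_1=0$.

(a) The completion of an exact plan lies in $F$. Each $e\in G(Q)$ belongs to $A\cup B$, and completion raises its term $w_e$ or $y_e$ from 0 to 1. In particular, $e_1,\dots,e_M\in A\cup B$.

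(b) For each $i\le\ell$, some exact run starts at $i$ and has $D(i)$ productions. It produces at $i$ if $i\in A$ and $|K_i|<D(i)$.

(c) For each $t\le\ell$, let $i\le t$ be the first period with $U\cap[i,t]\subseteq K_i$. The run on $[i,t]$ with production set $U\cap[i,t]$ is exact.

We call these runs the **run from $i$** and the **run to $t$**.

**Proof.** (a) By P4, $Q\cup G(Q)$ is admissible, so P3 gives (1) and (2). Constraint (3) holds because $z=1$ in period 1 and outside $E$, and because $y=1$ in every period up to the last one of $G(Q)$. Completion increases $f$ only through the terms $w_e$ or $y_e$ with $e\in G(Q)$. Thus $f\le|Q|+|G(Q)|=M$. By Proposition 1, each $e$ must add a full unit. For the last assertion, complete the zero plan.

(b) Starting with $K_i$, apply P4 until the set $Q$ has $D(i)$ elements, and let $t=\max Q$. By P5 no added period is in $U$. Periods are added in order and $K_i$ is an initial segment of $U\cap[i,\ell]$, so $U\cap[i,t]=K_i$. Now (8) equals $|Q|$.

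(c) The period $i$ exists because $t$ qualifies. If $i=1$, then $K_1\subseteq B$. If $i>1$, minimality means that $i-1$ expels a period no later than $t$, so $K_i=U\cap[i,t]$ by P6. In both cases (8) equals $|U\cap[i,t]|$. ∎

### 3.3 Proof of Sufficiency

Assume Conditions 1 through 6. If $Y=\emptyset$, then Condition 1 and Condition 2 with $j=q$ give $W=[1,\ell]$. So (SI) is a constraint (1), and it defines a facet by Conditions 3 and 4 and Lemma 1.

Now let $Y\ne\emptyset$. The set $F$ is nonempty by Lemma 3(a). Suppose that $g(x):=\alpha w+\beta y+\gamma z=\delta$ on $F$. Since $f=M$ and (2) are independent, it suffices to show that this equation is a combination of them.

**Step 1. For $t\in E$, we have $\beta_t=0$ if $t\notin B$, and $\gamma_t=0$ if $c_t=0$.**

If $t>e_M$, complete the run to $t-1$. If $t=e_h$ with $h\le M$, complete the run from $\tau_h$. In the latter case, P1 shows that $\tau_h>t$ and $G(Q)=\{e_1,\dots,e_{h-1}\}$. Either way we obtain a point of $F$ with $y_t=0$, in which $y_{t-1}=1$ or else $t=1$ and $z_1=1$. If $t\notin B$, raising $y_t$ keeps this point in $F$. If $c_t=0$, so does lowering $z_t$.

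**Step 2. $\alpha$ is constant outside $A$, and $\beta_t=\gamma_t=0$ for $t\notin E$.**

Suppose $p$ expels $u\in Z$. By P6 and (8), the run on $[p,u]$ with production set $K_{p+1}$ is exact. Its completion $x^p$ fills in $D(1)-D(p)$ periods of $E$, and by P1 they all precede $p$. So in $x^p$ the machine is set up but idle in period $p\in U$. Whenever the demand constraints let us move a production from a period $t\notin A$ to $p$, the result stays in $F$, and $\alpha_t=\alpha_p$. They always allow this when $t>p$.

*Periods of $U$.* If $t\in U\setminus Y$, then $K_t$ contains some $u\in Z$. Since $c_1=0$, some $p<t$ expels $u$. Then $t\in K_{p+1}$, so $\alpha_t=\alpha_p$. By induction, every value of $\alpha$ on $U$ occurs on $Y$. By Lemma 2, $x^p$ is defined for each $p\in Y$.

*Periods $t>\ell$.* Take any $p\in Y$. If $x^p$ does not produce at $t$, first advance its next production to $t$. Then move that production to $p$. This gives $\alpha_t=\alpha_p$.

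*Periods $s\in S$.* By P3, $x^p$ produces at least $m(t_j)+b_j\ge j$ units up to $t_j$, for each $j\le q$. So we can move a production from $s$ to $p$ unless

$$s\le t_j<p\quad\text{and}\quad m(t_j)=j-b_j\qquad\text{for some } j.\tag{9}$$

Condition 2 excludes (9) when $p$ is the first period of $Y$.

This proves that $\alpha$ is constant outside $A$ when $q<n$. When $q=n$, it remains to treat each later $p\in Y$. Condition 3 gives $D(p)<d(p,T)$, so $S\ne\emptyset$. Take $s=\max S$. If (9) held, then $D(t_j+1)=n-j=d(t_j+1,T)$, and P2 would give $D(p)=d(p,T)$. So (9) fails, and $\alpha_p=\alpha_s$.

Finally, for each $t\notin E$ these moves gave a point of $F$ with $w_t=0$ and $y_t=z_t=1$. If $t<T$, it also has $z_{t+1}=1$, because $c_{t+1}=c_t=0$. Lowering $y_t$ and then $z_t$ gives $\beta_t=\gamma_t=0$.

Subtract a multiple of (2) so that $\alpha=0$ outside $A$. We can now write

$$g(x)=\sum_{v\in A}\lambda_vw_v+\sum_{v\in B}\lambda_vy_v+\sum_{i:\,c_i>0}\gamma_iz_i.$$

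By Lemma 3(a), every exact plan $x$ with production set $Q$ satisfies

$$g(x)+\sum_{e\in G(Q)}\lambda_e=\delta.\tag{10}$$

**Step 3. Each $\lambda_v$ equals one of $\lambda_{e_1},\dots,\lambda_{e_M}$.**

Let $v\in A\cup B$ with $v>e_M$. Call $v$ **removable** from an exact plan if the plan produces at $v$, and either $v\in A$ or $y_{v+1}=0$. Setting $w_v=0$, and also $y_v=0$ if $v\in B$, then leaves an exact plan with some production set $Q$. This lowers $g$ by $\lambda_v$ and adds one last period to $G$. So (10) gives

$$\lambda_v=\lambda_{\max G(Q)}.\tag{11}$$

Every such $v$ is removable from some exact run:

- If $v\in B$, use the run to $v$.
- If $v\in A$ and $K_v\subseteq Z$, then $|K_v|=c_v<D(v)$, by Condition 5 or because $c_v=0$. Use the run from $v$.
- If $v\in A$ and $K_v$ contains some $u\in B$, then the run to $u$ starts no later than $v$. Move its production from $u$ to $v$ and set $y_u=0$.

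**Step 4. $\lambda_{e_1}=\dots=\lambda_{e_M}$.**

We may assume $M\ge2$.

*Case $e_1\in W$.* Let $2\le h\le M$. The run from $\tau_h$ has $G(Q)=\{e_1,\dots,e_{h-1}\}$. Instead of completing it, add the run on $[1,e_h]$ that produces in $e_2,\dots,e_h$. This adds $h-1$ to $f$. The new production set is admissible by P3, since $e_{r+1}\le\tau_r$ for $r<h$ and its later elements are those of $Q\cup G(Q)$. Applying (10) to both plans gives

$$\lambda_{e_1}+\dots+\lambda_{e_{h-1}}=\lambda_{e_2}+\dots+\lambda_{e_h},$$

so $\lambda_{e_h}=\lambda_{e_1}$.

*Case $e_1\in Y$.* Let $[e_1,k]$ be the first yz structure. It contains the $D(e_1)=M$ periods of $K_{e_1}$ and the period that $e_1$ expels, so it has more than $M$ periods of $U$. Also $D(k)\ge2$, either because $k\le\tau_1$ or by Condition 6. So $k<\ell$, and there is a first period $v$ of $E$ after $k$. By P6, $c_v=c_{k+1}=0$, so $v\in W\cup Y$.

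For $1\le h\le M$, let $Q$ be the last $M-h$ periods of $U\cap[1,k]$. The set $Q\cup\{v\}$ is admissible. Indeed, the constraint for $j\le\tau_1$ holds because $D(j)=M$. For $\tau_1<j\le k$ it holds by Condition 6, and for $k<j\le\ell$ it holds because $D(j)\ge1$.

If $Q\ne\emptyset$, let $i=\min Q$. Then P5 gives $Q\subseteq K_i\subseteq Q\cup K_{k+1}$, so $c_i=|Q\cap Z|$. Hence the run on $[i,k]$ with production set $Q$ is exact. If $Q=\emptyset$, take the zero plan instead. Adding a run on $[v,v]$ that produces at $v$ gives an exact plan from which $v$ is removable. More than $h$ periods of $E$ precede $Q\cup\{v\}$, so $\max G(Q)=e_h$. By (11), $\lambda_{e_h}=\lambda_v$ for every $h$.

**Step 5. Conclusion.**

By Steps 3 and 4, the $\lambda_v$ have a common value $\lambda$. Thus on $F$,

$$g-\lambda f=\sum_{i:\,c_i>0}(\gamma_i-\lambda c_i)z_i=\delta-\lambda M.$$

Completing the zero plan gives $\delta=\lambda M$. Completing the run from $i$ then gives $\gamma_i=\lambda c_i$. Hence $g=\lambda f$, and (SI) defines a facet. ∎

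## 4. Further Research

Proposition 2 does not decide the status of an inequality that satisfies Conditions 1 through 5 but violates Condition 6. That condition enters only in the second case of Step 4. A full characterization therefore comes down to deciding when the equations (10) force $\lambda_{e_1},\dots,\lambda_{e_M}$ to be equal. It would also be useful to find a completion rule for the inequalities of Van Hoesel and Kolen (1993).

## Appendix 1

**Proof of Lemma 1.** Since $t_j\ge j+1$, every $n$-subset of $[1,n+1]$ is a pattern, and so is $[1,n-1]\cup\{t\}$ for $n\le t\le T$. Hence each period is avoided by some pattern, and a linear function that is constant on patterns has equal coefficients.

Suppose $\alpha w+\beta y+\gamma z$ is constant on $X$. Take a pattern $w$ that avoids $t$, start from $(w,w,w)$, and raise first $z_t$ and then $y_t$. This gives $\gamma_t=\beta_t=0$. So $\alpha$ is constant, and (2) is the only equation up to scaling.

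On the face $y_i=w_i$, all these moves remain available except raising $y_i$. After we subtract $\beta_i(y_i-w_i)$, the same conclusion follows.

On the face where (1) is tight, the patterns are the unions of a pattern for $[1,t_j]$ and one for $[t_j+1,T]$. Neither horizon has a demand in its first period. The same argument shows that $\beta=\gamma=0$ and that $\alpha$ is constant on each horizon. Thus both faces have dimension $3T-2$. ∎

**Proof of P1.** The function $m$ rises by at most one per period, and only in periods of $E$. This gives the first two assertions. Since period 1 has no demand, $h=d(1,\tau_h)-n_s(1,\tau_h)\le|E\cap[1,\tau_h]|-1$. ∎

**Proof of P2.** Taking $h=i$ in (4) gives $n_s(i,\ell)=0$. Then (4) gives $D(j)=\min\{D(i),d(j,\ell)\}=d(j,\ell)$. ∎

**Proof of P3.** For $|P|=M$, the bound $|P\cap[j+1,\ell]|\le D(j+1)$ is the same as $|P\cap[1,j]|\ge m(j)$. Adding $S$ then covers the demand up to $\ell$ with exactly $q$ productions. Conversely, a pattern has at least $d(1,k)-n_s(1,k)$ periods in $E\cap[1,k]$ for each $k$. Hence it has at least $m(j)$ periods in $E\cap[1,j]$. ∎

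**Proof of P4.** By P1, $|E\cap[i,\ell]|\ge D(i)$, so an earliest unused period $e$ exists. For $i\le j\le e$, the enlarged set has at most $D(i)-|E\cap[i,j-1]|\le D(j)$ elements in $[j,\ell]$. The constraints for $j<i$ follow from the one for $i$, and those for $j>e$ are unaffected. ∎

**Proof of P5 and P6.** A discarded period never returns. This gives the inclusion in P5, and hence admissibility. By (5), no admissible subset of $U\cap[i,\ell]$ has more than $N(i)$ elements. Since $|K_{i+1}|\le D(i+1)\le D(i)$, a period is discarded only if $i\in U$ and $|K_{i+1}|=D(i)\ge1$. In that case the only one discarded is $\max K_{i+1}$. ∎

## Appendix 2

We prove the necessity part of Proposition 2. Suppose (SI) defines a facet and is not of the form (6). By Lemma 1:

(∗) Every equation that holds on $F$ is a combination of $f=M$ and (2). In particular, its $y$ and $z$ coefficients are a common multiple of those of $f$.

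We also use one observation about the recursion. For $h<i$, the window $K_h$ consists of a subset of $[h,i-1]$ followed by the first $r_h$ periods of $K_i$ (all of them, if there are fewer). By backward induction on $h$, neither this subset nor $r_h$ depends on $K_i$. Consequently, suppose we reclassify a period $i$ within $E$ without changing which positions of $K_i$ hold periods of $Z$. Then no coefficient $c_h$ changes, and the new inequality is valid by Proposition 1.

**Condition 1.** We verify (7). If $c_1>0$, then $z_1=y_1$ on $F$, since otherwise lowering $z_1$ would violate (SI). This contradicts (∗), because the coefficients of $f$ are nonnegative.

Suppose $i\in Y$ and $c_{i+1}=0$. Moving $i$ to $W$ leaves $K_i$ free of periods of $Z$, so $f-y_i+w_i\ge M$ is valid. Hence $y_i-w_i=0$ on $F$. The coefficients of $y_i$ and $w_i$ force the two multipliers in (∗) to be $1$ and $-1$. Then (SI) is (6), a contradiction.

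**Condition 5.** By Lemma 2, we need only exclude a period $i\in WZ$ with $c_i=D(i)$. Its window consists of $D(i)$ periods of $Z$, both before and after we move $i$ to $Z$. So $f-w_i\ge M$ is valid and $w_i=0$ on $F$. This contradicts (∗), since $c_i>0$ and $T\ge2$.

**Condition 2.** Suppose it fails at $j$. By Condition 1, $[1,t_j]\subseteq W\cup S$. The equality $m(t_j)=j-b_j$ gives

$$n_s(h,t_j)\le d(h,t_j)\qquad(1\le h\le t_j).\tag{12}$$

Fix a skipped period $s\le t_j$, and let $x\in X$ have $w_s=0$. By (12) with $h=1$, $x$ produces in $W\cap[1,t_j]$. Let $a$ be the last period in which it does so. For $a\le t<s$, the production in $[t+1,t_j]$ is less than $n_s(t+1,t_j)$. By (12) and (1), the production in $[1,t]$ therefore exceeds $d(1,t)$.

So, whether $a<s$ or $a>s$, we can move the production from $a$ to $s$ and set $y_s=z_s=1$. This lowers $f$ by one, so $x\notin F$. Thus $w_s=y_s=1$ on $F$, and the equation $y_s=1$ contradicts (∗).

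**Conditions 3 and 4.** If $Y=\emptyset$, then Conditions 1 and 2 reduce (SI) to $\sum_{i\le\ell}w_i\ge q$. For $q=n$ this gives $F=X$, which is not a facet. For $t_{q+1}=\ell+1$ it gives $y_{\ell+1}=1$ on $F$, contrary to (∗). Since $\ell\notin Y$, this proves Condition 4 and the first part of Condition 3.

Finally, let $q=n$, and suppose that some $p\in Y$ other than the first has $D(p)=d(p,T)$. Let $x\in X$ produce $\rho$ units in $[p,T]$. By (1) and (2), it produces at most $d(j,T)$ units in $[j,T]$ for each $j$. So by P2 these $\rho$ periods form an admissible set. By P3, $x$ also has an admissible set of $M-\rho$ production periods before $p$.

Since $c_p=0$, Proposition 1 shows that $[p,T]$ contributes at least $\rho$ and $[1,p-1]$ contributes at least $M-\rho$. On $F$, therefore, the contribution of $[p,T]$ equals $\sum_{t\ge p}w_t$. This equation contains $y_p$ but not the $y$ variable of the first period of $Y$, which contradicts (∗). ∎
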